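\documentclass[3p,12pt]{elsarticle}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{cor}{Corollary}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}

\title{Universality of the Planar Multifacility Weber Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the optimal facilities of a planar Weber network can move under variation of its parameters. Let some of the weights range over a compact connected set, with the optimum remaining unique and free of collapsed edges. The maps from these weights to the positions of selected facilities are exactly the Nash maps, i.e.\ the analytic algebraic ones. Facilities of valency at most four suffice to realize all of them, and valency three does not. Next, let one terminal move along a segment, with the optimum remaining unique. The possible loci of a facility are exactly the nonempty compact connected semialgebraic sets of dimension at most one. This is a counterpart, for a convex location problem, of Kempe's theorem on linkages.
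\end{abstract}

\end{frontmatter}

\section{Introduction}

The planar \textit{multifacility Weber problem} is posed on a finite graph with positive edge \textit{weights} $m_e$. Some vertices, the \textit{terminals}, are given points of the plane, which we identify with $\CC$. The other vertices, the \textit{facilities}, are to be placed so as to minimize the cost
\begin{equation}
F=\sum_{e=ab} m_e\,|Y_a-Y_b| \, ,
\label{cost}
\end{equation}
where $Y_a$ is the position of the vertex $a$. We call these data a \textbf{network}. The number of edges at a vertex is its \textit{valency}. A network is \textbf{regular} if $F$ has a unique minimum point and every edge has positive length there. In other words, the solution is unique and exists in the prescribed topology.

The first exact solutions were geometric. Launhardt \cite{Launhardt} treated one facility with three terminals, and Pick, in the appendix to Weber's book \cite{Weber}, treated two facilities with four terminals. Both replace a pair of terminals by a single \textit{phantom} terminal, and this device extends to trees whose facilities have valency three \cite{Gilbert}. On the negative side, Bajaj \cite{Bajaj} proved that even the problem with one facility is in general not solvable by radicals.

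Uteshev and Semenova \cite{US} turned Pick's construction into explicit formulae and used them to follow the facilities when a weight varies or a terminal wanders. With only four terminals they met circles, quartics and curves of degree twelve. They conjectured that networks with $n$ terminals and $n-2$ facilities of valency three are solvable by radicals, and singled out facilities of higher valency as the main obstacle to a general solution. This raises two questions. Which functions does one need in order to solve the Weber problem? Which curves can an optimal facility describe?

The present paper answers the first question for regular networks with variable weights, and the second for a wandering terminal. A map defined on a compact connected set $K\subset\R^k$ is a \textbf{Nash map} if it extends to a real analytic map on a connected open semialgebraic neighbourhood of $K$, and each of its real components $y(s)$ satisfies a nontrivial polynomial equation $G(s,y)=0$. For an analytic map the last condition is equivalent to having a semialgebraic graph \cite[Section 8.1]{BCR}. Our main result is Theorem \ref{ThMain}:
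\begin{quote}
\textit{A map $f\colon K\to\CC^r$, where $K\subset(0,\infty)^k$, gives the optimal positions of $r$ facilities as a function of $k$ weights in some network that is regular throughout $K$ if and only if $f$ is a Nash map. All facilities can be taken of valency three or four.}
\end{quote}
The realization is exact and holds on the whole of $K$. Regular networks of valency three require only square roots, so the passage from three to four leads from square roots to all algebraic functions. Theorem \ref{ThPath} deals with one terminal moving along a segment while the optimum stays unique. Up to a monotone change of parameter, the motions of selected facilities are then exactly the continuous semialgebraic paths. Our networks have many auxiliary terminals and facilities, their constant data are real numbers, and their edges may cross.

The closest earlier results concern planar linkages. Kempe \cite{Kempe} showed how to draw arcs of algebraic curves with them. Kapovich and Millson \cite{KM} gave a complete proof and realized polynomial maps; see also \cite{King,Power}. We borrow Kempe's reversor, and from \cite{KM} the composition and inversion of linkages and the idea of obtaining squares from reciprocals. In optimization, it is known that arbitrary continuous maps arise from general parametric convex programs \cite{BDN}, and continuous piecewise affine maps from parametric linear programs \cite{HGL}. There the objective and the constraints are tailored to the map. To our knowledge, no such theorem was known for the fixed objective (\ref{cost}).

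The connection with linkages goes back to Maxwell's reciprocal figures \cite{Maxwell}. The forces at a facility of valency four form a hinged quadrilateral whose sides are the weights. However, the edges of a network can only pull. A linkage of forces describes a minimum of (\ref{cost}) only if all the corresponding edges have positive length, and we must secure this for all values of the parameters at once.

In Section \ref{SGeo} we run the construction of phantom terminals backwards and obtain trees with a prescribed cost. In Section \ref{SAn} we show how hinged quadrilaterals compute algebraic functions. Section \ref{SWeights} combines the two and proves the main theorem. Section \ref{STerm} treats the wandering terminal.

\section{Phantom Terminals: Geometry}\label{SGeo}

\subsection{Regular networks}

A position $Y^0$ of the vertices is \textbf{balanced} if all edges have positive length and, at each facility, the unit vectors along its edges, multiplied by the weights, sum to zero. Orient each edge $e=ab$ and let $g_e$ be the vector of length $m_e$ directed as $Y^0_b-Y^0_a$. For an arbitrary position $Y$ of all the vertices one has
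\begin{equation}
F\ge|\Lambda|\, , \qquad\mbox{where}\quad \Lambda=\sum_{e=ab}\overline{g_e}\,(Y_b-Y_a)\, .
\label{Maxwell}
\end{equation}
By the balance condition, $\Lambda$ depends on the positions of the terminals only. If $\Lambda\ne0$, equality holds if and only if every $Y_b-Y_a$ is a nonnegative multiple of $\Lambda g_e$. This is Maxwell's formula \cite{GP} in the complex form used in \cite{US2}.

A \textbf{parallel displacement} is a family of vectors $\delta_a$, zero at the terminals, such that $\delta_b-\delta_a\in\R g_e$ for every edge $e=ab$. We first record the easy half of our results.

\begin{theorem}\label{ThReg}
Fix a graph and its terminals. The weight vectors for which the network is regular form an open semialgebraic set. On this set the optimal position is an analytic semialgebraic function of the weights.
\end{theorem}

\textbf{Proof.} The optimum of a regular network is balanced. The kernel of the Hessian of $F$ there consists of the parallel displacements. Along such a displacement $F$ is locally affine, hence locally constant, and uniqueness forces the displacement to be zero. So the Hessian is positive definite. By the implicit function theorem the stationary point persists for nearby weights and depends on them analytically. Its edges keep positive length and its Hessian stays positive definite, so by convexity it is the unique minimum. Semialgebraicity follows from the Tarski--Seidenberg theorem. \qed

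\begin{remark}
If all facilities of a regular network have valency three, their coordinates are obtained from the data by arithmetic operations and square roots.
\end{remark}

This is the classical argument for trees, and it works for any graph. Consider a connected component of the subgraph spanned by the facilities, with all its incident edges. The angles at each facility are given by the law of cosines. Hence the directions of the edges are known, in square roots, up to a common rotation. If $\Lambda$ is computed from these directions, the rotation is $\Lambda/|\Lambda|$. The positions then satisfy a linear system, which has a unique solution because there are no nonzero parallel displacements.

In particular, valency three cannot produce the root of $y^3+y=s$ for all values of a weight $s$ in an interval. Indeed, this cubic is irreducible when $s$ is transcendental over the field generated by the constant data.

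\subsection{Trees with a prescribed cost}

Pick's construction starts with a tree and expresses its cost as the modulus of a linear form in the terminals. We shall start with the form.

\begin{theorem}\label{ThTree}
For every list $c_1,\dots,c_n$ of nonzero complex numbers there is $\rho>0$, with $\rho\sum|c_j|<1$, that has the following property. For every $R>0$ there is a weighted tree whose inner vertices have valency three and whose leaves are fixed terminals and $n$ movable points $Z_1,\dots,Z_n$, such that

\textbf{(a)} its cost is always at least $|R+c_1Z_1+\dots+c_nZ_n|$;

\textbf{(b)} if all $|Z_j|\le\rho R$, then exactly one position of the inner vertices attains this bound, and in that position all edges have positive length.
\end{theorem}

We call $\rho$ the \textbf{radius} of the list, and fix one radius for each list.

\textbf{Proof.} \textbf{(I)} We first build a balanced tree with all $Z_j=0$. Join $Z_j$ to the point $V_j=-\overline{c_j}$. Draw two more edges $V_jA_j$ and $V_jB_j$ so that the three angles at $V_j$ equal $2\pi/3$, and give all three edges the weight $|c_j|$. Choose the lengths so that $B_j\ne A_{j+1}$. For $j<n$ take a point $E_j$ outside the lines $V_jB_j$, $B_jA_{j+1}$ and $A_{j+1}V_{j+1}$, and join it to $B_j$ and $A_{j+1}$ by edges of weight $1$.

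Each of the vertices $B_j,E_j,A_{j+1}$ now has two nonparallel edges. Balance it by a third edge, of suitable direction and weight, leading to a new terminal. Declare $A_1$ and $B_n$ to be terminals too. Every inner vertex of the resulting tree is balanced and has three pairwise nonparallel edges.

Let $C>0$ be the cost of this position. When the $Z_j$ move, the form in (\ref{Maxwell}) equals $\Lambda=C+\sum c_jZ_j$. This proves (a) for $R=C$.

\textbf{(II)} A parallel displacement that vanishes at all leaves is zero. To see this, root the tree at a leaf. If the displacement vanishes at both children of an inner vertex, then at that vertex it is parallel to two nonparallel edges, and so it vanishes there too.

\textbf{(III)} Let the tree have $N$ leaves, and hence $2N-3$ edges. Consider the positions in which
$$ Y_b-Y_a=e^{i\theta}t_eg_e \qquad (\theta\in\R,\ t_e>0) $$
for all edges. They are described by $2N$ real parameters: $\theta$, the numbers $t_e$, and the position of one vertex. The map sending these parameters to the positions of the $N$ leaves has an invertible differential at the position built in (I). Indeed, a variation that fixes the leaves fixes $\Lambda=e^{i\theta}\sum t_em_e^2$, so it fixes $\theta$. It is then a parallel displacement, and it is zero by (II).

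Thus, for all sufficiently small $Z_j$ and unchanged terminals, there is a position of this kind. It gives equality in (\ref{Maxwell}). Any other position giving equality has its edges parallel to the same vectors $\Lambda g_e$, and it coincides with the first by the argument of (II). This proves (b) for $R=C$. For general $R$, dilate the terminals by the factor $R/C$. \qed

\section{Weight Quadrilaterals: Analytics}\label{SAn}

A \textbf{linkage} consists of finitely many variables $u_a$ on the unit circle, called \textbf{bars}, and finitely many \textbf{relations}
\begin{equation}
c_1u_{a_1}+c_2u_{a_2}+c_3u_{a_3}+c_4u_{a_4}=0\, .
\label{rel}
\end{equation}
The coefficients of each relation are nonzero complex numbers with zero sum, and its four bars need not be distinct. One bar, the \textbf{ground} $u_0$, always equals $1$. Some $n$ other bars are the \textbf{inputs}, and the remaining ones are \textbf{driven}. We require that there are twice as many driven bars as relations. We also require that the real Jacobian of the relations with respect to the arguments of the driven bars is invertible at the point where all bars equal $1$. Near this point the driven bars are then analytic functions of the inputs.

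A bar encodes a real number $x$ by the rule
$$ u=\frac{1+ix}{1-ix}\, . $$
A list of $m$ bars, the \textbf{outputs}, thus defines a germ $(\R^n,0)\to(\R^m,0)$. Such germs are called \textbf{computable}. A germ $\varphi$ at an arbitrary point $x^0$ is called computable if $\varphi(x^0+x)-\varphi(x^0)$ is.

For instance, the \textbf{copying relation}
\begin{equation}
v+iv'-u-iu'=0
\label{copy}
\end{equation}
with the driven bars $v,v'$ gives $v=u$, $v'=u'$. By passing each output through such a relation, with $u'=u_0$, we can always make the outputs distinct driven bars.

\begin{theorem}\label{ThGerm}
Computable germs are closed under composition and under forming tuples. All germs of real rational functions without a pole at the base point are computable. If $G(x,y)$ is computable at the origin, $G(0,0)=0$, and $\partial G/\partial y$ is an invertible matrix there, then the solution $y(x)$ of $G=0$ with $y(0)=0$ is computable.
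\end{theorem}

\textbf{Proof.} \textbf{(I)} Coordinate functions and the zero function need no relations. To form a tuple, identify the inputs and the grounds of two linkages. To compose, identify the grounds and substitute the outputs of one linkage for the inputs of the other. In both cases the Jacobian is block triangular with invertible diagonal blocks.

Suppose a computable germ has an invertible differential. Then its outputs are distinct bars other than the ground, and we may declare them to be the inputs. A solution of the linearized relations that vanishes on the old outputs vanishes on the old inputs, and hence on all bars. So we again have a linkage, and it computes the inverse germ. Inverting $(x,y)\mapsto(x,G(x,y))$ and substituting $G=0$ proves the last assertion of the theorem.

\textbf{(II)} Let $\kappa=\lambda-i\mu$ with real $\lambda$ and $\mu\neq0$. Consider the crossed parallelogram
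$$ (1+\kappa)a+(1-\kappa)b=(1+\overline\kappa)u+(1-\overline\kappa)v $$
with the driven bars $u,v$. The Jacobian is invertible because $1+\overline\kappa$ and $1-\overline\kappa$ are not parallel. If $S$ denotes the left-hand side, the solution is $u=\overline a\,S/\overline S$, $v=\overline b\,S/\overline S$. Let $a/b$ encode $x$. Then $S=2b(1+i\kappa x)/(1-ix)$, whence
$$ \frac ub=\frac{1+i\kappa x}{1-i\overline\kappa x}\, ,\qquad\mbox{which encodes}\quad \frac{\lambda x}{1+\mu x}\, . $$
For $\lambda\ne0$, apply two such steps with the same $b$, using the parameters $(\lambda,1)$ and then $(1,-1/\lambda)$ in place of $(\lambda,\mu)$. The result encodes $\lambda x$. Taking $b=u_0$, we see that every real fractional linear function is computable away from its pole.

The choice $\lambda=-1$ with an arbitrary bar $b$ gives the bar $b^2/a$; this is Kempe's reversor. In particular we can invert and square a bar, and by (I) we can take its square root. Hence the product $ab=(\sqrt a)^2/b^{-1}$ is computable. In terms of the encoded numbers, this is the operation
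$$ x\oplus y=\frac{x+y}{1-xy} $$
at the origin. It is also computable at every point $(x^0,0)$, since
$x\oplus y=x^0\oplus\big((x\oplus(-x^0))\oplus y\big)$, and adding a constant by $\oplus$ is a fractional linear map.

\textbf{(III)} It follows that the three functions
$$ h_j(x,y)=\frac{\sqrt j}{(\sqrt j\,x)\oplus(\sqrt j\,y)}=\frac{1-jxy}{x+y}\, ,\qquad j=1,2,3, $$
are computable at $(1,0)$. Their gradients there are $(-1,-1-j)$, so the map $(h_1,h_3)$ is locally invertible. Since $h_1+h_3=2h_2$, the germ $h_2\circ(h_1,h_3)^{-1}$ is the arithmetic mean. Therefore all affine maps are computable. The identities
$$ 1-x^2=2\left(\frac1{1+x}+\frac1{1-x}\right)^{-1},\qquad 4xy=(x+y)^2-(x-y)^2 $$
now give all polynomials. Reciprocals then give the rational functions. \qed

A computable germ is available only in a small neighbourhood, over which we have no control. The next statement fits an entire Nash map into such a neighbourhood.

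\begin{theorem}\label{ThFactor}
Let $K\subset\R^k$ be compact and connected, and let $f\colon K\to\CC^r$ be a Nash map. There is an analytic map $\Xi$ from a neighbourhood of $0\in\R^n$ to $\CC^r$, with $\Xi(0)=0$ and with a computable germ, that has the following property. For every sufficiently small $\tau>0$ there is a polynomial map $p_\tau\colon\R^k\to\R^n$ such that
\begin{equation}
\max_{s\in K}|p_\tau(s)|=O(\tau)\qquad\mbox{and}\qquad \Xi(p_\tau(s))=\tau f(s)\quad\mbox{for all } s\in K\, .
\label{factor}
\end{equation}
\end{theorem}

\textbf{Proof.} We use the theorem of Artin and Mazur \cite{AM}, \cite[Theorem 8.4.4]{BCR}. It states that, on a connected open semialgebraic set, the real components of a Nash map can be completed to a Nash map $y(s)\in\R^q$ whose graph is an open subset of a nonsingular real algebraic set. Thus $f=\pi(y)$ for a linear projection $\pi$. Let $G(s,y)$ be a column of generators of the ideal of this algebraic set, of degree at most $d$. Then $G(s,y(s))=0$, and $\partial G/\partial y$ has rank $q$ along the graph. Let $B(s)$ be a continuous left inverse of this matrix.

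Consider the universal system
\begin{equation}
h+\sum_{|\alpha|\le d}b_\alpha h^\alpha=0\, ,\qquad h\in\R^q,\quad b_\alpha\in\R^q,
\label{univ}
\end{equation}
where $\alpha$ is a multi-index. Near $(b,h)=(0,0)$ it is equivalent to $h=Q(b)$, where $Q$ is computable by Theorem \ref{ThGerm}. Put
$$ \Xi(b,z,\nu)=\pi\big(z+\nu\, Q(b)\big)\, ,\qquad z\in\R^q,\quad\nu\in\R\, . $$

By the Weierstrass theorem, there are polynomial maps $\widetilde y$ and $\widetilde B$ with $|\widetilde y-y|\le\tau^2$ and $|\widetilde B-B|\le\tau$ on $K$. Expand
$$ \tau^{-1}\widetilde B(s)\,G\big(s,\widetilde y(s)+\tau h\big) $$
in powers of $h$. The constant term is $O(\tau)$, the linear part is the identity plus $O(\tau)$, and all higher coefficients are $O(\tau)$, uniformly on $K$. So this expression is the left-hand side of (\ref{univ}) with polynomial coefficients $b(s)=O(\tau)$. It vanishes at $h=(y-\widetilde y)/\tau$, and this vector has norm at most $\tau$. Hence $y=\widetilde y+\tau Q(b)$ on $K$ for small $\tau$. It remains to take $p_\tau=(b,\tau\widetilde y,\tau^2)$. \qed

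\section{Variation of the Weights}\label{SWeights}

\subsection{The network of a linkage}

We now turn each relation of a linkage into a facility and each bar into a tree. A mirror copy of the whole structure will prevent the directions from rotating together.

Call the ground and the inputs the \textbf{root} bars. Assign a number $R_a>0$, called its \textbf{load}, to each bar. Assign a complex variable $W_j$ to each relation $j$, and a complex variable $Z_a$ to each root bar. Set
\begin{equation}
L_a(W,Z)=R_a+\sum\overline c\,W_j+\gamma_aZ_a\, .
\label{La}
\end{equation}
Here the sum has one term for each occurrence $c\,u_a$ of the bar in a relation $j$. Further, $\gamma_0=1+i$ for the ground, $\gamma_a=i$ for the inputs, and the last term is absent for driven bars. Let $\rho_a$ be the radius of the list of coefficients in (\ref{La}). The network consists of three parts:

\textbf{(a)} for each bar, the tree given by Theorem \ref{ThTree} for $L_a$, with its movable leaves attached to the corresponding facilities $W_j$ and $Z_a$;

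\textbf{(b)} the reflections of these trees in the real axis, attached to new facilities $W_j'$ and to the same facilities $Z_a$;

\textbf{(c)} an edge of weight $\sigma_a>0$ from each $Z_a$ to a terminal $P$ on the real axis, where $\sigma_0=2$.

The facilities $W_j$ and $W_j'$ have valency four. The facilities $Z_a$ and the inner vertices of the trees have valency three. Let $\widetilde F\le F$ be the function obtained from the cost by replacing each term $\sigma_a|P-Z_a|$ with $\sigma_a(P-\Re Z_a)$.

\begin{theorem}\label{ThNet}
Let the bars satisfy all the relations, with $\Re u_a>0$ for every bar and $2\Im u_a=\sigma_a$ for every input. Suppose that the linear system
\begin{equation}
\Im\big(\overline{u_a}\,L_a(W,Z)\big)=0\qquad\mbox{for all bars } a
\label{lin}
\end{equation}
has exactly one solution $(W,Z)$ with $Z$ real. Suppose that this solution has all $Z_a<P$, and that
\begin{equation}
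\mbox{every variable occurring in $L_a$ has modulus at most $\rho_aR_a$}
\label{small}
\end{equation}
for every bar $a$. Then the network is regular, and its optimum is given by $W$, $W'=\overline W$ and $Z$. This position is also a minimum point of $\widetilde F$, and the only one with all $Z_a$ real.
\end{theorem}

\textbf{Proof.} For an arbitrary position of the facilities, Theorem \ref{ThTree}(a) gives
\begin{equation}
\widetilde F\ \ge\ \sum_a\Re\big(\overline{u_a}L_a(W,Z)\big)+\sum_a\Re\big(\overline{u_a}L_a(\overline{W'},\overline Z)\big)+\sum_{\rm roots}\sigma_a(P-\Re Z_a)\, .
\label{bound}
\end{equation}
The right-hand side is constant. Indeed, the coefficient of $W_j$, and that of $\overline{W_j'}$, is the conjugate of the left-hand side of the $j$th relation. The variable $Z_a$ enters through $\big(2\Re(\overline{u_a}\gamma_a)-\sigma_a\big)\Re Z_a$, which is zero.

For the solution of (\ref{lin}), condition (\ref{small}) implies $\Re L_a>0$. So $L_a$ is a positive multiple of $u_a$. Put $W'=\overline W$ and place the inner vertices according to Theorem \ref{ThTree}(b). Then (\ref{bound}) is an equality, $F=\widetilde F$, and all edges have positive length. This position therefore minimizes both functions.

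Conversely, let a position with real $Z$ give equality in (\ref{bound}). Then both $(W,Z)$ and $(\overline{W'},Z)$ solve (\ref{lin}), so they coincide with the given solution. Each tree attains its lower bound, so its inner vertices are determined by Theorem \ref{ThTree}(b). Finally, every minimum point of $F$ satisfies $F=\widetilde F$, which forces $Z$ to be real. \qed

\begin{example}
Take the linkage with one input $u_1$ and the single relation $v+iv'-u_1-iu_0=0$, and let all loads equal $1$. Find the position $X$ of the corresponding facility for $P=1$ and a small weight $\sigma_1$.
\end{example}

\textbf{Solution.} Here $v=u_1=e^{i\theta}$ with $2\sin\theta=\sigma_1$, and $v'=1$. The forms (\ref{La}) of the bars $v,v',u_1,u_0$ are
$$ 1+X,\qquad 1-iX,\qquad 1-X+iZ_1,\qquad 1+iX+(1+i)Z_0\, . $$
The system (\ref{lin}) gives $X=i\tan\theta$, $Z_1=2\tan\theta$, $Z_0=0$. For small $\sigma_1$ the hypotheses of Theorem \ref{ThNet} hold, so $X=i\sigma_1/\sqrt{4-\sigma_1^2}$. \qed

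In this example the position $X$ is determined by the bars $v,v'$ alone. This is how we shall read off the result of an arbitrary computation.

\subsection{The universality theorem}

\begin{theorem}\label{ThMain}
Let $K\subset(0,\infty)^k$ be compact and connected. For a map $f\colon K\to\CC^r$ the following are equivalent.

\textbf{(a)} The map $f$ is a Nash map.

\textbf{(b)} There is a network with fixed terminals, in which $k$ edges have the weights $s_1,\dots,s_k$ and all other weights are constant, such that for every $s\in K$ the network is regular and $r$ selected facilities have the optimal positions $(X_1,\dots,X_r)=f(s)$.

\textbf{(c)} There is such a network in which every facility has valency three or four.
\end{theorem}

\textbf{Proof.} Clearly (c) implies (b), and (b) implies (a) by Theorem \ref{ThReg}. Assume (a). We shall apply Theorem \ref{ThNet} to a chain of linkages with a common ground. In the chain, the inputs of each member after the first are the outputs of the preceding member, and all outputs are distinct driven bars of their member. The task is to secure (\ref{small}) on the whole of $K$.

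\textbf{(I)} We begin with an estimate for one member $\mathcal A$ of the chain. Let $\mathcal B$ be the next member; it is empty if $\mathcal A$ is the last. The driven bars of $\mathcal A$ occur only in $\mathcal A$ and $\mathcal B$. So the least of their radii, say $\rho$, depends only on this pair. Give all these bars the same load $R$.

Let $x$ be the vector encoded by the inputs of $\mathcal A$. Let $W_{\mathcal A}$ and $W_{\mathcal B}$ be the groups of variables belonging to the relations of the two members. The equations (\ref{lin}) for the driven bars of $\mathcal A$ read
\begin{equation}
\Im\Big(\overline{u_a}\sum_{j\in\mathcal A}\overline c\,W_j\Big)=R\,\Im u_a-\Im\Big(\overline{u_a}\sum_{j\in\mathcal B}\overline c\,W_j\Big)\, .
\label{block}
\end{equation}
We have $\Im(\overline{u_a}\,\overline c\,W_j)=\Re(\overline{W_j}\cdot ic\,u_a)$, and $ic\,u_a$ is the derivative of $c\,u_a$ with respect to $\arg u_a$. Hence the matrix on the left of (\ref{block}) is the transposed Jacobian of $\mathcal A$. For small $x$ it has a bounded inverse. Moreover $u_a=1+O(|x|)$. So (\ref{block}) determines $W_{\mathcal A}$ uniquely, and in the maximum norm
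$$ \|W_{\mathcal A}\|\le M\big(|x|\,R+\|W_{\mathcal B}\|\big)\, , $$
where $M$ depends only on the pair. Choose $\varepsilon(\mathcal A,\mathcal B)>0$, at most $\rho/(2M)$, so that this estimate and the inequalities $\Re u_a>0$ hold for $|x|\le\varepsilon(\mathcal A,\mathcal B)$. We obtain the following assertion.

$(\ast)$ \textit{Suppose that $|x|\le\varepsilon(\mathcal A,\mathcal B)$ and that $W_{\mathcal B}$ ranges over a bounded set. Then, for every sufficiently large $R$, the solution $W_{\mathcal A}$ ranges over a bounded set and (\ref{small}) holds for all driven bars of $\mathcal A$.}

\textbf{(II)} We choose the end of the chain first. Let $\Xi$ be given by Theorem \ref{ThFactor}. Let $\Psi$ be a linkage with $n$ inputs that computes $\xi=\Xi(x)$ and then, for $l=1,\dots,r$, the bars
$$ \frac{1+\xi_l}{|1+\xi_l|}\qquad\mbox{and}\qquad\frac{1-i\xi_l}{|1-i\xi_l|}\, . $$
They are computable by Theorem \ref{ThGerm}. For instance, the number $t$ encoded by the first is defined by the polynomial equation $\Im\big((1+\xi_l)(1-it)^2\big)=0$, whose derivative in $t$ at the origin is $-2$. As its last step, $\Psi$ copies this pair by the relation (\ref{copy}) to two bars $v_l,v_l'$ that occur nowhere else. Denote the variable of this relation by $X_l$.

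Let $\Delta$ be a linkage computing the map $x\mapsto2x$ on $\R^n$. Fix $\varepsilon>0$ smaller than $\varepsilon(\Delta,\Delta)$, $\varepsilon(\Delta,\Psi)$ and $\varepsilon(\Psi,\varnothing)$. Take it so small that, for $|x|\le\varepsilon$, both linkages compute the stated maps and $|\Xi(x)|\le1/2$. Now fix $\tau$ so small that $p=p_\tau$ satisfies (\ref{factor}) and $|p|\le\varepsilon$ on $K$.

\textbf{(III)} Next we choose the beginning of the chain. Put $s_{k+1}=1$. Let $H$ be a polynomial map, homogeneous of some degree $D\ge1$, such that $H(s,1)=p(s)$. Let $\Phi$ be a linkage with the inputs $u_1,\dots,u_{k+1}$ that computes
$$ H(2\Im u_1,\dots,2\Im u_{k+1})\, . $$
It exists because $2\Im u=4x/(1+x^2)$ is rational in the encoded number $x$. For a large integer $N$ put $\eta=2^{-N}$ and
$$ \sigma_a=\eta s_a\, ,\qquad u_a=e^{i\theta_a}\, ,\qquad \theta_a=\arcsin(\eta s_a/2)\qquad(a=1,\dots,k+1)\, . $$
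Our chain is
$$ \Phi,\ \underbrace{\Delta,\ \dots,\ \Delta}_{ND\ \rm copies},\ \Psi\, . $$
The output of $\Phi$ is $\eta^Dp(s)$. It is doubled $ND$ times, so $\Psi$ receives exactly $p(s)$. Whatever $N$ is, every member after the first receives a vector of norm at most $\varepsilon$.

The number $\varepsilon(\Phi,\Delta)$ does not depend on $N$. Neither do the radii $\rho_1,\dots,\rho_{k+1}$, since the inputs of the chain occur in no member but $\Phi$. Fix $N$ so large that, for all $s\in K$, the input vector of $\Phi$ has norm at most $\varepsilon(\Phi,\Delta)$ and $\tan\theta_a\le\rho_a/2$ for all inputs.

\textbf{(IV)} We now choose the loads, starting from the end of the chain and applying $(\ast)$ to each member in turn. This determines all $W_j$ uniquely, as continuous functions of $s\in K$, and secures (\ref{small}) for all driven bars.

Give the root bars a common load $R_0$. It has no influence on the $W_j$. The equations (\ref{lin}) for the root bars determine the real numbers $Z_a$ uniquely, and
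\begin{equation}
Z_0=O(1)\, ,\qquad Z_a=R_0\tan\theta_a+O(1)\quad(a=1,\dots,k+1)\, ,
\label{Za}
\end{equation}
where the terms $O(1)$ are continuous functions of $s$ that do not depend on $R_0$. So (\ref{small}) holds for the root bars too, once $R_0$ is large. This includes the ground, whose radius is by now a fixed number. Finally, place $P$ to the right of all values of the $Z_a$. By Theorem \ref{ThNet} the network is regular for every $s\in K$.

\textbf{(V)} Let $R$ be the load of the driven bars of $\Psi$. The equations (\ref{lin}) for $v_l$ and $v_l'$ are
$$ \Im\big(\overline{v_l}\,(R+X_l)\big)=0\, ,\qquad \Im\big(\overline{v_l'}\,(R-iX_l)\big)=0\, . $$
They describe two lines with the directions $v_l$ and $iv_l'$. These are not parallel, because $|\xi_l|\le1/2$. Both lines pass through $R\xi_l$. Hence, by (\ref{factor}),
$$ (X_1,\dots,X_r)=R\,\Xi(p(s))=R\tau f(s)\, . $$
Dilate the plane by the factor $1/(R\tau)$ and divide all weights by $\eta$. The variable weights become $s_1,\dots,s_k$, and the selected facilities are at $f(s)$. \qed

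By the Remark in Section \ref{SGeo}, valency four cannot be dispensed with in (c). The theorem also shows what a general formula for networks of this valency would have to contain.

\begin{cor}
Each of the following is realized by a regular network with facilities of valency at most four.

\textbf{(a)} Let the real and imaginary parts of $a_1,\dots,a_n$ range over a compact box on which the polynomial $z^n+a_1z^{n-1}+\dots+a_n$ has no multiple roots. Take these $2n$ numbers, increased by a suitable constant, as weights. Then $n$ facilities are located at the $n$ roots.

\textbf{(b)} Let a finite transitive permutation group be given. The position $X(s)\in\CC$ of a facility, as one weight $s$ ranges over an interval, is a branch of an algebraic function with this monodromy group.
\end{cor}

\textbf{Proof.} In (a) the roots are single-valued Nash functions on a slightly larger open box. In (b), Riemann's existence theorem provides an algebraic function with the given group. Take a branch of it that is holomorphic near a segment of the positive real axis. Its real and imaginary parts on this segment are Nash functions. \qed

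\section{Wandering Terminal}\label{STerm}

We now keep all weights constant and move one terminal. A path is called \textit{semialgebraic} if its graph is. It may have cusps and corners, and it may consist of arcs of different algebraic curves. We shall obtain the transitions between the arcs from collisions of the terminal with facilities.

\begin{theorem}\label{ThPath}
Let $\Gamma\colon[0,1]\to\CC^r$ be continuous and semialgebraic. There is a network with constant weights, facilities of valency at most four, and one movable terminal $T$, with the following property. For every $T$ in a segment $I$ of the real axis the optimum is unique, and $r$ selected facilities are located at
$$ (X_1,\dots,X_r)=\Gamma(\varphi(T))\, , $$
where $\varphi$ is a continuous nondecreasing map of $I$ onto $[0,1]$.

Conversely, let a terminal of any network move along a segment, with the optimum remaining unique. Then the optimal position is a continuous semialgebraic function on this segment.
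\end{theorem}

\textbf{Proof.} \textbf{(I)} We start with the converse. The graph of the optimal position is closed, and it is semialgebraic by the Tarski--Seidenberg theorem. Projection onto the convex hull of the terminals does not increase the cost, so the unique optimum lies in this hull. The graph is therefore compact, and the function is continuous.

\textbf{(II)} The path $\Gamma$ is analytic outside a finite set, and it has convergent one-sided Puiseux expansions at the exceptional points. Divide $[0,1]$ into $k$ segments, each containing at most one exceptional point, which is then one of its ends. The points $0$ and $1$ count as exceptional. If the left end of a segment $[\alpha,\beta]$ is exceptional, the substitution $t=\alpha+(\beta-\alpha)w^q$, with a suitable integer $q$, makes $\Gamma$ a Nash map of $w\in[0,1]$. A right end is treated symmetrically.

After an increasing change of parameter, the $a$th piece of $\Gamma$ thus becomes a Nash map $\Gamma_a\colon[3a-1,3a+1]\to\CC^r$. Apply the construction of Theorem \ref{ThMain} to
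$$ K=\prod_{a=1}^k\,[3a-1,3a+1]\, ,\qquad f(s)=\Gamma(0)+\sum_{a=1}^k\big(\Gamma_a(s_a)-\Gamma_a(3a-1)\big)\, . $$
The factors of $K$ are disjoint intervals. By (\ref{Za}) we may therefore take $R_0$ so large that
\begin{equation}
Z_1(s)<Z_2(s)<\dots<Z_k(s)\qquad\mbox{for all } s\in K\, .
\label{order}
\end{equation}

\textbf{(III)} The function $Z_a(s)$ is strictly increasing in $s_a$. Indeed, let $s$ and $s'$ differ only in this coordinate, with $s_a<s_a'$. Their optimal positions $Y$ and $Y'$ are different, because the form $L_a$ has different directions at them. By uniqueness, the corresponding costs satisfy $F_s(Y)<F_s(Y')$ and $F_{s'}(Y')<F_{s'}(Y)$. Adding these inequalities gives
$$ (s_a'-s_a)\big(|P-Z_a(s')|-|P-Z_a(s)|\big)<0\, , $$
that is, $Z_a(s')>Z_a(s)$.

Let $s$ travel along the edges of the box $K$ from its lowest corner to its highest: first $s_1$ increases, then $s_2$, and so on. Then $f(s)$ traverses $\Gamma$. During the $a$th stage $Z_a(s)$ increases continuously through a segment $J_a$. By (\ref{order}), applied at the corners, the segments $J_1,\dots,J_k$ are disjoint and lie in this order. Let $I$ be their convex hull.

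For $T\in J_a$ let $s(T)$ be the point of the $a$th stage at which $Z_a=T$. For $T$ between $J_a$ and $J_{a+1}$ let $s(T)$ be the corner separating the two stages. Then $f(s(T))=\Gamma(\varphi(T))$ with $\varphi$ as in the statement. Put $\lambda_a=s_a(T)-3a\in[-1,1]$. By (\ref{order}), the position $Z_a=Z_a(s(T))$ satisfies
\begin{equation}
|T-Z_a|=\lambda_a(T-Z_a)\, ,\qquad a=1,\dots,k\, .
\label{sign}
\end{equation}
Indeed, $\lambda_a=1$ whenever $T>Z_a$, and $\lambda_a=-1$ whenever $T<Z_a$.

\textbf{(IV)} Modify the network as follows. For $a=1,\dots,k$, give the edge $Z_aP$ the constant weight $3a$, and join $Z_a$ to the new terminal $T$ by an edge of weight $1$. The valency of $Z_a$ becomes four. Fix $T\in I$ and put $s=s(T)$. For every complex $Z_a$,
$$ 3a\,|P-Z_a|+|T-Z_a|\ \ge\ s_a(P-\Re Z_a)+\lambda_a(T-P)\, , $$
and equality is possible only for real $Z_a$. Hence the new cost is at least $\widetilde F_s$ plus a constant, and equality requires the facilities of all root bars to be real. By (\ref{sign}), equality holds at the optimum of the old network with the weights $s$. By the last assertion of Theorem \ref{ThNet}, this position is the unique optimum of the new network. Its selected facilities are at $f(s(T))$. \qed

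In geometric terms, the terminal meets the facilities $Z_1,\dots,Z_k$ one after another and drags each of them for a while. During each such collision the selected facilities draw one piece of the path.

\begin{cor}
A subset of the plane is the locus of a facility, for some network whose optimum remains unique while one terminal moves along a segment, if and only if it is nonempty, compact, connected and semialgebraic of dimension at most one.
\end{cor}

\textbf{Proof.} The image of a continuous semialgebraic path has these properties. Conversely, by the triangulation theorem \cite[Section 9.2]{BCR}, such a set is semialgebraically homeomorphic to a finite connected graph. A walk through all edges of this graph gives a path to which Theorem \ref{ThPath} applies. \qed

\begin{remark}
If $\Gamma$ is itself a Nash map, collisions are unnecessary. Apply Theorem \ref{ThMain} with $k=1$ and declare the facility $Z_1$ to be the moving terminal. The network is then regular throughout the motion, and $\varphi$ is a homeomorphism by part \textbf{(III)} of the proof of Theorem \ref{ThPath}.
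\end{remark}

\section{Conclusions}

In a regular planar Weber network, the positions of selected facilities are Nash functions of the weights, and on a compact connected set of weights they obey no other restriction. This holds already for facilities of valency at most four. Likewise, when a terminal moves along a segment and the optimum stays unique, a facility can describe any compact connected semialgebraic curve. So the curves found in \cite{US} belong to no smaller class that contains all such loci.

Several questions remain open. Our treatment of moving terminals involves a change of parameter, and we do not know whether every Nash map can be realized exactly as a function of the terminal coordinates. Nor do we know whether every continuous semialgebraic function of the weights on a compact set occurs when edges are allowed to collapse. Finally, we have not estimated the size of our networks. It would be interesting to find the least number of facilities of valency four needed to draw an arc of a curve of given degree.

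\end{document}
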